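# Generalized Entropy Distances and the Arity of Optimal Splits

Claude

*Autonomous unpublished manuscript*

ABSTRACT. *The values of a nominal attribute can be grouped so that the resulting partition is as close as possible to the class partition in the generalized entropy metric $d_\beta$, $\beta\ge1$. We ask how many groups this requires in the worst case, for $n$ objects and $k\ge2$ classes. For two classes and $1\le\beta\le3$, two groups always suffice. For Shannon entropy, the worst case over all $n$ is finite and exponential in $k$. For every other fixed pair $(k,\beta)$ the number of groups grows as a power of $n$, and we find the exact exponent. It is $2/3$ for two classes and $\beta>3$, and $k/(k+1)$ for the Gini index with $k\ge3$.*

RÉSUMÉ. *On peut regrouper les valeurs d'un attribut nominal de façon à minimiser la distance entropique $d_\beta$, $\beta\ge1$, à la partition des classes. Nous étudions le nombre de groupes nécessaires dans le pire des cas, pour $n$ objets et $k\ge2$ classes. Deux groupes suffisent si $k=2$ et $1\le\beta\le3$. Pour l'entropie de Shannon, le maximum sur $n$ est fini et exponentiel en $k$. Pour tout autre couple $(k,\beta)$ fixé, ce nombre croît comme une puissance de $n$ dont nous déterminons l'exposant.*

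KEYWORDS: *generalized conditional entropy, Gini index, metric, partition, value grouping, decision tree*

MOTS-CLÉS : *entropie conditionnelle généralisée, indice de Gini, métrique, partition, groupement de valeurs, arbre de décision*

## 1. Introduction

In [SIM 03] Simovici and Jaroszewicz defined a family of metrics $d_\beta$ on partitions and used it to select splitting attributes in decision trees. Extending a theorem of López de Mántaras [MÁN 91], they proved that cutting a block that lies inside a single class never brings a partition closer to the target. This is their evidence that the criterion has no preference for many-valued attributes. It says nothing about blocks that meet several classes, and so it leaves a question open: *if we are free to fuse the values of an attribute, how many branches can the distance require us to keep?*

Let $\mathsf{PART}(A)$ be the set of partitions of a finite nonempty set $A$, and let $\omega_A=\{A\}$. We write $\pi\le\pi'$, and call $\pi'$ a *grouping* of $\pi$, when the blocks of $\pi'$ are unions of blocks of $\pi$. Up to constant factors that play no role here, the entropies are

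$$\mathcal H_1(\pi)=-\sum_{B\in\pi}\frac{|B|}{|A|}\log\frac{|B|}{|A|},\qquad \mathcal H_\beta(\pi)=1-\sum_{B\in\pi}\left(\frac{|B|}{|A|}\right)^\beta\quad(\beta>1).$$

The Gini index is $\mathcal H_2$. With $\pi_C$ the partition induced by $\pi$ on $C$, the conditional entropy and the metric of [SIM 03] are

$$\mathcal H_\beta(\pi|\sigma)=\sum_{C\in\sigma}\frac{|C|}{|A|}\mathcal H_\beta(\pi_C),\qquad d_\beta(\pi,\sigma)=\mathcal H_\beta(\pi|\sigma)+\mathcal H_\beta(\sigma|\pi).$$

The partition $\sigma$ is the *target*, and its blocks are the *classes*.

**Definition 1.1** A partition $\pi\in\mathsf{PART}(A)$ is *irreducible* for $\sigma$ and $\beta$ if $d_\beta(\pi,\sigma)<d_\beta(\pi',\sigma)$ for every $\pi'>\pi$. We denote by $N_\beta(k,n)$ the largest number of blocks of an irreducible partition when $|A|=n$ and the target has at most $k$ classes. □

Among the groupings of a partition that are closest to $\sigma$, one with fewest blocks is irreducible. Conversely, an irreducible partition is its own unique closest grouping. Thus, $N_\beta(k,n)$ is the least number of branches that always suffices for an optimal split.

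**Theorem 1.2** *Let $k\ge2$ and $\beta\ge1$.*

*(i) For Shannon entropy, $2^{\lfloor k/16\rfloor}\le\max_n N_1(k,n)<3^{k-1}$.*

*(ii) If $1\le\beta\le3$, then $N_\beta(2,n)=2$ for every $n\ge2$.*

*(iii) If $k\ge3$ and $\beta>1$, or if $k=2$ and $\beta>3$, then*

$$N_\beta(k,n)=\Theta\left(n^{k\tau/(k+\tau)}\right),\qquad\text{where }\tau=\min\left\{1,\frac{(k-1)(\beta-1)}2\right\}.$$

*The implied constants depend on $k$ and $\beta$.*

For two classes the answer jumps from $2$ to order $n^{2/3}$ as $\beta$ passes $3$. For three or more classes, Shannon entropy is the only member of the family for which the answer is bounded.

The results of [MÁN 91, SIM 03] show that an irreducible partition has at most one block inside each class. The shape of optimal groupings with a *prescribed* number of groups is described, for impurity criteria, in [BRE 98, BUR 92], and we use the convexity idea of these works. Elomaa and Rousu [ELO 99] locate the optimal cut points of numerical attributes for several criteria, including the normalized Shannon distance. Boullé [BOU 05] controls the number of groups by a Bayesian prior. Minimizing $d_1$ over groupings is an instance of the deterministic information bottleneck [STR 17]. The closest question in spirit is that of [GYÖ 03], which asks when optimal entropy-constrained quantizers have finitely many cells. We know of no earlier determination of the number of groups for the metrics $d_\beta$.

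## 2. Fusing Blocks of Partitions

Let $\sigma=\{C_1,\ldots,C_k\}$ and $n_j=|C_j|$. The *profile* of a block $B$ is the vector $v_B=(|B\cap C_1|,\ldots,|B\cap C_k|)$. For $v\in\mathbb R^k_{\ge0}$ we write $|v|=\sum_jv_j$. The *distribution* of $v\neq0$ is $v/|v|$, a point of the probability simplex $\mathsf S_k$.

For $\beta>1$ put $s=\beta-1$ and

$$\Phi(v)=|v|^{-s}\sum_jv_j^\beta,\qquad\Psi(v)=\sum_jn_j^{-s}v_j^\beta,\qquad G=\Phi+\Psi,$$

with $\Phi(0)=0$. The definitions give

$$n\,d_\beta(\pi,\sigma)=2n-\sum_{B\in\pi}G(v_B).$$

For $\beta=1$ we have $n\,d_1(\pi,\sigma)=-\sum_BG(v_B)$, where

$$G(v)=\sum_jv_j\log\frac{v_j}{|v|}+\sum_jv_j\log\frac{v_j}{n_j}.$$

In both cases $G$ is convex: its first part is the perspective of a convex function, and its second part is convex in each separate term.

**Definition 2.1** A family of vectors $v^1,\ldots,v^m\in\mathbb R^k_{\ge0}$ is *fusible* if $G(\sum_iv^i)\ge\sum_iG(v^i)$. A family of blocks is fusible if the family of their profiles is. □

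A partition is irreducible if and only if no family of two or more of its blocks is fusible.

**Lemma 2.2** *Let $v^1,\ldots,v^m$ lie in the cone spanned by two linearly independent vectors of $\mathbb R^k_{\ge0}$. Write $\sum_iv^i=a+b$, where $a$ and $b$ lie on the two edges of the cone. If the pair $a,b$ is fusible, then so is the family $v^1,\ldots,v^m$.*

**Proof.** We have $v^i=x_ia+y_ib$ for some $x,y\in\mathsf S_m$. The sum $\sum_iG(x_ia+y_ib)$ is a convex function of $(x,y)$, so it is largest at a vertex of $\mathsf S_m\times\mathsf S_m$. Its value at a vertex is either $G(a+b)$ or $G(a)+G(b)$. ∎

We record some formulas for $\beta>1$. If $v$ has distribution $P$, then

$$\partial_jG(v)=\beta P_j^s-s\Phi(P)+\beta(v_j/n_j)^s.\tag{1}$$

For $Q\in\mathsf S_k$ define

$$D(Q,P)=\Phi(Q)-\nabla\Phi(P)\cdot Q=\sum_j\left[Q_j^\beta-P_j^\beta-\beta P_j^s(Q_j-P_j)\right].$$

The function $\Phi$ is convex and homogeneous of degree one. Therefore, if $v,v'$ have distributions $P,Q$, then

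$$\Phi(v)+\Phi(v')-\Phi(v+v')\le|v'|\,D(Q,P).\tag{2}$$

Since $\Psi$ is superadditive, every family of proportional vectors is fusible.

## 3. The Case of Shannon Entropy

Let $E(x_1,\ldots,x_m)=\sum_ix_i\log\big((x_1+\cdots+x_m)/x_i\big)$. This function is nonnegative, homogeneous of degree one, and nondecreasing in each variable. For $\beta=1$,

$$G\Big(\sum_iv^i\Big)-\sum_iG(v^i)=2\sum_jE(v^1_j,\ldots,v^m_j)-E(|v^1|,\ldots,|v^m|).\tag{3}$$

**Theorem 3.1** *For $k\ge2$ we have $2^{\lfloor k/16\rfloor}\le\max_nN_1(k,n)<3^{k-1}$.*

**Proof.** Consider two blocks with sizes $a,b$ and distributions $P,Q$. We have $E(aP_j,bQ_j)\ge\min(P_j,Q_j)E(a,b)$. By (3), the blocks are fusible whenever $\sum_j\min(P_j,Q_j)\ge1/2$.

Hence any two blocks of an irreducible partition satisfy $\sum_j\max(P_j,Q_j)>3/2$. The simplices $P+\frac12\mathsf S_k$, one for each block, are therefore pairwise disjoint subsets of $\frac32\mathsf S_k$. Each occupies the fraction $3^{-(k-1)}$ of its volume. Finitely many disjoint closed proper subsets cannot cover a connected set, so a nonempty relatively open part remains uncovered. This proves the upper bound.

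For the lower bound we may assume that $\ell=\lfloor k/16\rfloor\ge1$. Among the $16^\ell$ words of length $\ell$ over $16$ letters, at most $2^\ell16^{\ell/2}=8^\ell$ agree with a given word in $\ell/2$ or more positions. A greedy choice gives $m=2^\ell$ words, any two of which agree in fewer than $\ell/2$ positions. Taking pairs (position, letter) as classes, we obtain sets of classes $S_1,\ldots,S_m$ with $|S_i|=\ell$ and $|S_i\cap S_{i'}|<\ell/2$ for $i\ne i'$.

Let the block $B_i$ have $M^{m-i}$ elements in each class of $S_i$ and no others. Consider a family of at least two blocks, and let $i<i'$ be its two smallest indices. Divide (3) by $M^{m-i}$, put $\varepsilon=M^{i-i'}$, and let $M\to\infty$. The term $E$ of a class in $S_i\cap S_{i'}$ is $(1+o(1))\varepsilon\log(1/\varepsilon)$, and that of any other class is $o(\varepsilon\log(1/\varepsilon))$. The last term is $(\ell+o(1))\varepsilon\log(1/\varepsilon)$. Thus, the right side of (3) becomes

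$$\big(2|S_i\cap S_{i'}|-\ell+o(1)\big)\,\varepsilon\log(1/\varepsilon).$$

For large $M$ this is negative for each of the finitely many families, so the partition is irreducible. ∎

## 4. Targets with Two Classes

In this section $k=2$. For $1<\beta\le3$ let

$$h(t)=1-t^\beta-(1-t)^\beta,\qquad\lambda=s2^{1-s}.$$

**Lemma 4.1** *If $1\le s\le2$, then $-h''(t)\le2\beta\lambda$ and $h(t)\ge\beta t(1-t)$ for $0<t<1$.*

**Proof.** The function $-h''(t)=\beta s(t^{s-1}+(1-t)^{s-1})$ is symmetric about $1/2$ and nondecreasing on $(0,1/2]$. This gives the first inequality. It also shows that $f(t)=h(t)-\beta t(1-t)$ has a concave derivative on $[0,1/2]$. Since $f'(0)=f'(1/2)=0$, we have $f'\ge0$ there. The second inequality follows from $f(0)=0$ and symmetry. ∎

**Lemma 4.2** *Let $1/2\le p<1$, $q=1-p$, $r=q/p$, and*

$$\Lambda(t)=\Phi(1-t,0)+\Phi(t,tr)-\Phi(1,tr)\qquad(0\le t\le1).$$

*If $0<s\le1$, then $\Lambda(t)\le rq^sh(t)$. If $1\le s\le2$, then*

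$$\Lambda(t)\le\frac{\lambda q^2}{p(1+tr)}\,h(t).$$

**Proof.** We may assume that $0<t<1$. For any function $g$,

$$(1-t)g(0)+tg(r)-g(tr)=t(1-t)r^2\,g[0,tr,r],\tag{4}$$

where the brackets denote the second divided difference.

Suppose first that $s\le1$. We have $\Phi(t,tr)=tp^s+trq^s$. Since $tr/(1+tr)\ge tq$, we also have $\Phi(1,tr)\ge(1+tr)^{-s}+rq^st^\beta$. Therefore,

$$\Lambda(t)\le J+rq^s(t-t^\beta),\qquad J=1-t+tp^s-(1+tr)^{-s}.$$

The number $J$ is the left side of (4) for $g(z)=(1+z)^{-s}$. As $g'''<0$, we have $g[0,tr,r]\le g[0,0,r]$. Using $p^s\le1-sq$ and $r-q=rq$, we obtain

$$J\le t(1-t)(p^s-1+sr)\le st(1-t)\,rq.$$

Now $st\le1-(1-t)^s$ and $q\le q^s$. Hence $J\le rq^s\big(1-t-(1-t)^\beta\big)$, which proves the first claim.

Suppose next that $1\le s\le2$. The number $\Lambda(t)$ is the left side of (4) for $g(z)=\Phi(1,z)$. By Lemma 4.1,

$$g''(z)=\frac{-h''(z/(1+z))}{(1+z)^3}\le\frac{2\beta\lambda}{(1+z)^3}.$$

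Comparing $g$ with the function $\beta\lambda/(1+z)$ gives

$$\Lambda(t)\le\beta\lambda\,t(1-t)\frac{r^2}{(1+r)(1+tr)}.$$

The claim follows from $r^2/(1+r)=q^2/p$ and $\beta t(1-t)\le h(t)$. ∎

The next lemma says that blocks dominated by one class can resist fusion only if together they hold a small share of that class.

**Lemma 4.3** *Let $1/2\le p\le1$, $q=1-p$ and $r=q/p$. Consider a family of blocks in each of which $C_1$ has relative frequency at least $p$. Let $R$ be the sum of their profiles, and let $X=R_1/n_1$. If the family is not fusible, then $p<1$ and*

$$X^s<rq^s\quad\text{if }0<s\le1,\qquad\quad X^s<\lambda\,\frac{q^2}p\cdot\frac{R_1}{|R|}\quad\text{if }1\le s\le2.$$

**Proof.** If $p=1$, the profiles are proportional, hence fusible. So $p<1$, and the profiles lie in the cone spanned by $(1,0)$ and $(1,r)$. Write $R=R_1(1-t,0)+R_1(t,tr)$, so that $R_1/|R|=1/(1+tr)$.

By Lemma 2.2, these two summands are not fusible. Fusing them lowers the sum of the values of $\Phi$ by $R_1\Lambda(t)$ and raises that of $\Psi$ by $R_1X^sh(t)$. Thus $X^sh(t)<\Lambda(t)$, and Lemma 4.2 applies. ∎

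**Theorem 4.4** *If $\sigma$ has two classes and $1\le\beta\le3$, then every irreducible partition has at most two blocks.*

**Proof.** The case $\beta=1$ is contained in Theorem 3.1. Let $\beta>1$, and suppose that $\pi$ is irreducible with at least three blocks.

Divide the blocks into two families $\mathcal R$ and $\mathcal L$, so that $C_1$ makes up at least half of each block of $\mathcal R$, and $C_2$ at least half of each block of $\mathcal L$. Let $R$ and $c$ be the sums of the profiles in these families. Since $|R|+|c|=n_1+n_2$, we may assume by symmetry that $|c|\ge n_2$. In particular, $\mathcal L$ is nonempty. The distribution $(u,w)$ of $c$ satisfies

$$c_2/n_2\ge w\ge1/2.\tag{5}$$

The family $\mathcal L$ is fusible. Otherwise, apply Lemma 4.3 with the classes interchanged and $p=1/2$. For $s\le1$ it gives $w^s<2^{-s}$, and for $s>1$ it gives $w^{s-1}<\lambda/2\le2^{1-s}$. Both contradict (5).

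Consequently, $\mathcal L$ consists of one block, whose profile is $c$. Then $\mathcal R$ has at least two blocks and is not fusible. Let $b$ be the profile of a block of $\mathcal R$ in which the frequency of $C_1$ is least, and let $(p,q)$ be its distribution. Lemma 4.3 applies to $\mathcal R$ with this $p$ and with $X=R_1/n_1$. Note that

$$c_1/n_1=1-X,\qquad b_1/n_1\le X,\qquad b_2/n_2\le u.\tag{6}$$

We obtain a contradiction by proving that

$$\Delta=\frac{G(b+c)-G(b)-G(c)}{|b|}\ge0.$$

By (2), the contribution of $\Phi$ to $\Delta$ is at least $-D$, where

$$D=D\big((p,q),(u,w)\big)=\beta-h(p)-sh(u)-\beta(pu^s+qw^s).$$

*Case 1: $0<s\le1$.* Convexity gives $(x+y)^\beta-x^\beta-y^\beta\ge y(\beta x^s-y^s)$. Together with (5) and (6), this yields

$$\begin{aligned}\Delta&\ge-D+p\big(\beta(1-X)^s-X^s\big)+q(\beta w^s-u^s)\\&=\big[h(p)+sh(u)-2\beta q(1-w^s)\big]+(\beta p-q)u^s\\&\qquad+\big[\beta q-pX^s-\beta p\big(1-(1-X)^s\big)\big].\end{aligned}$$

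The middle term is nonnegative. Let $\eta=h(1/2)=1-2^{-s}$. The concavity of $h$ gives $h(p)\ge2q\eta\ge2q(1-w^s)$. Since $u\le w$, we also have $h(u)\ge1-w^s\ge2q(1-w^s)$. Thus, the first bracket is nonnegative.

By Lemma 4.3, $pX^s\le q^\beta\le q(1-\eta)$ and $X\le r^{1/s}q\le rq\le1/2$. The function $1-(1-X)^s$ is convex in $X$, so

$$p\big(1-(1-X)^s\big)\le2pX\eta\le2q^2\eta\le q\eta.$$

The last bracket is therefore at least $\beta q-q(1-\eta)-\beta q\eta=sq(1-\eta)\ge0$.

*Case 2: $1<s\le2$.* Integrating $(x+y)^s-y^s\ge x^s$ with respect to $y$ gives $(x+y)^\beta-x^\beta-y^\beta\ge\beta x^sy$. Hence

$$\Delta\ge-D+\beta p(1-X)^s+\beta qw^s.\tag{7}$$

Suppose that $w\le2q$. Then $0\le w-q\le w/2$, and $\lambda/2\le2^{1-s}\le w^{s-1}$. Taylor's formula and Lemma 4.1 give

$$D\le\beta\lambda(w-q)^2\le\beta w^{s+1}/2\le\beta qw^s,$$

so $\Delta\ge0$.

Suppose now that $w>2q$, and let $g(z)=sh(z)+\beta pz^s+2\beta q(1-z)^s$. For $0\le z\le u$ we have

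$$g'(z)=\beta s\big[z^{s-1}(p-z)+(1-z)^{s-1}(1-z-2q)\big]\ge0,$$

so $g(u)\ge g(0)=2\beta q$. Using (7), Lemma 4.1 and $(1-X)^s\ge1-sX$, we get

$$\Delta\ge g(u)-\beta+h(p)+\beta p(1-X)^s\ge\beta\big[q(1+p)-spX\big].$$

Since $s^2\le2^s$ on $[1,2]$, we have $\lambda\le2/s\le(2/s)^s$. Also $q/\sqrt p\le1$. Lemma 4.3 therefore gives

$$X^s<\lambda\left(\frac q{\sqrt p}\right)^2\le\left(\frac{2q}{s\sqrt p}\right)^s.$$

Thus $spX\le2q\sqrt p\le q(1+p)$, and again $\Delta\ge0$. ∎

The target is itself irreducible, and for a one-class target only $\omega_A$ is irreducible. Part (ii) of Theorem 1.2 follows.

The ordering argument of [BRE 98] finds the best binary split. By Theorem 4.4, it finds the best split of any arity.

**Corollary 4.5** *Let $\sigma$ have two classes and let $1\le\beta\le3$. List the blocks $B_1,\ldots,B_m$ of $\pi$ by increasing frequency of $C_1$. The minimum of $d_\beta(\pi',\sigma)$ over all groupings $\pi'$ of $\pi$ is attained at $\omega_A$ or at one of the $m-1$ partitions $\{B_1\cup\cdots\cup B_i,\ B_{i+1}\cup\cdots\cup B_m\}$.*

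**Proof.** By Theorem 4.4, it suffices to maximize the convex function $G(v)+G((n_1,n_2)-v)$ over sums $v$ of subfamilies of profiles. The maximum is attained at a vertex of the convex hull of these sums. Such a vertex is the sum of the profiles on which some linear form is positive, and these profiles form an initial or a final segment of the list. ∎

## 5. Irreducible Partitions with Many Blocks

In this section $k$, $\beta$ and $\tau$ are as in Theorem 1.2(iii), and $\nu=k-1$. The letters $K$ and $\kappa$ denote positive constants that may change from line to line. They depend only on $k$, $\beta$ and objects chosen once for these parameters.

**Theorem 5.1** *We have $N_\beta(k,n)\le Kn^{k\tau/(k+\tau)}$.*

**Proof.** We claim that, for $1\le m\le n$, an irreducible partition has at most

$$K\min\{m^k,(n/m)^\tau\}\tag{8}$$

blocks with sizes in $[m,2m)$. The theorem follows by summing over $m=1,2,4,\ldots$, because the two geometric progressions meet at $m=n^{\tau/(k+\tau)}$.

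The first bound holds because the profiles are distinct integer vectors. The second is immediate if $\tau=1$. Suppose that $\tau=\nu s/2<1$. Then $k\ge3$ and $\beta<2$.

For $x,y\ge0$ we have

$$x^\beta-y^\beta-\beta y^s(x-y)\le K(x^{\beta/2}-y^{\beta/2})^2.\tag{9}$$

Indeed, both sides are homogeneous of degree $\beta$, and their ratio extends continuously to the whole segment $x+y=1$.

Consider two blocks with sizes in $[m,2m)$ and distributions $P,Q$. Suppose that they have a common most frequent class $C_i$ and that $|P_j^{\beta/2}-Q_j^{\beta/2}|\le\rho$ for all $j\ne i$. Then $|P_j-Q_j|\le2\rho$ for $j\ne i$, so $|P_i-Q_i|\le2k\rho$. As $P_i,Q_i\ge1/k$, it follows that $|P_i^{\beta/2}-Q_i^{\beta/2}|\le K\rho$.

By (2) and (9), fusing the two blocks loses at most $Km\rho^2$ in $\Phi$. The class $C_i$ alone contributes a gain in $\Psi$ of at least $(2^\beta-2)(m/k)^\beta n^{-s}$. The blocks are therefore fusible if $\rho=\kappa(m/n)^{s/2}$ with $\kappa$ small enough.

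For each $i$, divide the cube $[0,1]^\nu$ of the coordinates $(P_j^{\beta/2})_{j\ne i}$ into cells of side at most $\rho$. Each cell accounts for at most one block with most frequent class $C_i$. This leaves at most $k\lceil1/\rho\rceil^\nu\le K(n/m)^\tau$ blocks. ∎

The matching construction has a few large blocks and many small ones. The next definition expresses that the large blocks absorb neither each other nor the small ones.

**Definition 5.2** A *frame* consists of a distribution $P\in\mathsf S_k$ and nonzero vectors $a^1,\ldots,a^\ell\in\mathbb R^k_{\ge0}$ whose sum has positive coordinates. When these coordinates are used as the class sizes in $G$, we require:

**(F1)** no family of two or more of the vectors $a^i$ is fusible;

**(F2)** $\nabla G(a^i)\cdot P<\Phi(P)$ for every $i$. □

**Lemma 5.3** *A frame exists if $k\ge3$ and $\beta>1$, and also if $k=2$ and $\beta>3$.*

**Proof.** Let $k\ge3$, and let $\mathbf e_1,\ldots,\mathbf e_k$ be the unit vectors. Take $a^i=\mathbf e_i+\delta\mathbf e_k$ for $1\le i\le k-1$ and $P=\mathbf e_k$, and let $\delta\to0$. The change in the sum of the values of $G$ caused by fusing $j\ge2$ of the vectors tends to $j^{1-s}-j<0$. By (1),

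$$\nabla G(a^i)\cdot P\longrightarrow-s+\beta(k-1)^{-s}<1=\Phi(P).$$

So a small $\delta$ gives a frame.

Let now $k=2$ and $s>2$. Take $a^1=(2q,0)$, $a^2=(1-2q,M)$ and $P=(1-q,q)$. As $q\to0$,

$$\Phi(P)=1-\beta q+\tfrac12\beta sq^2+o(q^2).$$

By (1),

$$\nabla G(a^1)\cdot P=1-\beta q+\beta(2q)^s(1-q)=1-\beta q+o(q^2),$$

and

$$\begin{aligned}\lim_{M\to\infty}\nabla G(a^2)\cdot P&=(1-q)\big(\beta(1-2q)^s-s\big)+q(1+\beta)\\&=1-\beta(2s-1)q+O(q^2).\end{aligned}$$

Fix $q>0$ so small that both quantities are less than $\Phi(P)$. Since $\Phi(x,M)=M-sx+o(1)$ as $M\to\infty$, we have

$$G(a^1+a^2)-G(a^1)-G(a^2)\longrightarrow1-(2q)^\beta-(1-2q)^\beta-2\beta q<0.$$

So a large $M$ gives a frame. ∎

We identify a distribution with its first $\nu$ coordinates and use the maximum norm. The following lemma is the familiar fact that rational points form a regular system, an idea of Baker and Schmidt [BAK 70]. We include the proof.

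**Lemma 5.4** *Let $U$ be a closed cube of positive volume in the interior of $\mathsf S_k$. For every sufficiently large integer $m$ there is a set $V$ of integer vectors, with $\kappa m^k\le|V|\le m^k$, whose sizes lie in $[\kappa m,m]$ and whose distributions lie in $U$ at mutual distances at least $m^{-k/\nu}$.*

**Proof.** By Dirichlet's approximation theorem [SCH 80], for every $x\in\mathbb R^\nu$ there are an integer $t$ with $1\le t\le m$ and a vector $z\in\mathbb Z^\nu$ such that $\|tx-z\|\le m^{-1/\nu}$. For a fixed $t$, the points of $[0,1]^\nu$ that admit such a $z$ have volume at most $2^\nu/m$.

Let $U'$ be the cube concentric with $U$ and of half its side. Let $\mu$ be its volume and put $\delta=2^{-\nu-1}\mu$. The denominators $t\le\delta m$ account for volume at most $\mu/2$. Every remaining point of $U'$ is within $\rho=\delta^{-1}m^{-k/\nu}$ of a point $z/t$ with $\delta m<t\le m$. For large $m$ these rational points lie in $U$.

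Choose a maximal $\rho$-separated set of them. The cubes of side $4\rho$ centered at its points cover volume at least $\mu/2$, so it has at least $\kappa m^k$ elements. Let $V$ consist of the corresponding vectors $(z_1,\ldots,z_\nu,t-\sum_jz_j)$. Their entries lie in $\{1,\ldots,m\}$, so $|V|\le m^k$. ∎

**Theorem 5.5** *For all sufficiently large $n$ we have $N_\beta(k,n)\ge\kappa n^{k\tau/(k+\tau)}$.*

**Proof.** Fix a frame. Scaling all profiles and class sizes by the same factor scales $G$ by that factor and leaves $\nabla G$ unchanged, so we may assume that $\sum_i|a^i|=1$. By continuity, (F2) holds for every distribution in some cube $U$ as in Lemma 5.4.

Let $0<\varepsilon<1/2$ be a small constant; $K$ and $\kappa$ will not depend on it. Put $m=\lfloor\varepsilon n^{\tau/(k+\tau)}\rfloor$. Since $\tau\le1$,

$$m^{k+1}\le\varepsilon n,\qquad(m/n)^\tau\le\varepsilon m^{-k}.\tag{10}$$

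Create a *small* block for each profile in the set $V$ of Lemma 5.4. By (10), the number $n'$ of objects left is at least $(1-\varepsilon)n$. Place these objects in $\ell$ *large* blocks, whose profiles are obtained by rounding the entries of the vectors $n'a^i$ so that their total is $n'$. Every class then has at least $\kappa n$ elements. The partition has at least $\kappa m^k$ blocks, so it remains to show that no family of two or more blocks is fusible.

Suppose that the family has at least two large blocks. After division by $n$, their profiles and the class sizes differ from those of the frame by $O(\varepsilon+1/n)$, while the small blocks have total size at most $\varepsilon$. By (F1), continuity and $G\ge0$, the family is not fusible when $\varepsilon$ is small and $n$ is large.

Suppose that it has exactly one large block, with profile $a$, and small blocks with profiles $v^1,\ldots,v^j$ whose sum is $v$. By continuity and the compactness of $U$, (F2) holds at $a+v$ for all distributions in $U$ when $\varepsilon$ is small and $n$ is large. Convexity gives

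$$G(a+v)-G(a)\le\sum_i\nabla G(a+v)\cdot v^i<\sum_i\Phi(v^i)\le\sum_iG(v^i),$$

so the family is not fusible.

Finally, suppose that it consists of $j\ge2$ small blocks, with profiles $v^i$ and distributions $P^i$. Let $v$ be the sum of the profiles and $\bar P\in U$ its distribution. The coordinates of points of $U$ are bounded away from zero, so $D(P^i,\bar P)\ge\kappa\|P^i-\bar P\|^2$.

Put $\rho=m^{-k/\nu}$. A ball of radius $r$ contains at most $\max\{1,(4r/\rho)^\nu\}$ of the points $P^i$. Hence at least half of them are farther than $\frac14(j/2)^{1/\nu}\rho$ from $\bar P$. The loss in $\Phi$ is therefore

$$\sum_i\Phi(v^i)-\Phi(v)=\sum_i|v^i|\,D(P^i,\bar P)\ge\kappa\,jm\,(j/m^k)^{2/\nu}.$$

The gain in $\Psi$ is at most $\Psi(v)\le Kjm(jm/n)^s$. Using $jm\le n$, $s\ge2\tau/\nu$, $j^\tau\le j$ and (10), we obtain

$$(jm/n)^s\le\big(j(m/n)^\tau\big)^{2/\nu}\le\varepsilon^{2/\nu}(j/m^k)^{2/\nu}.$$

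For small $\varepsilon$ the gain is less than the loss, whatever the value of $j$. The partition is irreducible. ∎

Theorems 5.1 and 5.5 complete the proof of Theorem 1.2.

## 6. Conclusions

For two classes and $1\le\beta\le3$, a range that contains all the values reported in the experiments of [SIM 03], the distance never requires more than a binary split of a nominal attribute. An optimal grouping is then found by sorting the values and scanning them once. The endpoint $3$ cannot be increased.

For a fixed $k\ge3$, the number of branches is bounded independently of the size of the data set only when $\beta=1$. When $\beta\ge(k+1)/(k-1)$, which includes the Gini index, it can reach order $n^{k/(k+1)}$. The proof of (8) with $\tau=1$ shows that this is already the largest order possible for blocks with distinct profiles. In this range, adding $\mathcal H_\beta(\pi|\sigma)$ to the usual impurity $\mathcal H_\beta(\sigma|\pi)$ reduces the worst-case arity by at most a constant factor. These are worst-case statements about unrestricted groupings; they do not concern typical data or splits restricted to intervals of a numerical attribute.

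Our lower bounds also hold for the normalized metric of [SIM 03],

$$e_\beta(\pi,\sigma)=\frac{2d_\beta(\pi,\sigma)}{d_\beta(\pi,\sigma)+\mathcal H_\beta(\pi)+\mathcal H_\beta(\sigma)},$$

because fusing blocks of an irreducible partition increases $d_\beta$ and decreases $\mathcal H_\beta(\pi)$. We leave open the exact order of growth for $e_\beta$, and the base of the exponential in Theorem 3.1.

## 7. References

[BAK 70] BAKER A., SCHMIDT W. M., "Diophantine Approximation and Hausdorff Dimension", *Proceedings of the London Mathematical Society*, vol. 21, 1970, p. 1–11.

[BOU 05] BOULLÉ M., "A Bayes Optimal Approach for Partitioning the Values of Categorical Attributes", *Journal of Machine Learning Research*, vol. 6, 2005, p. 1431–1452.

[BRE 98] BREIMAN L., FRIEDMAN J. H., OLSHEN R. A., STONE C. J., *Classification and Regression Trees*, Chapman and Hall, Boca Raton, 1998.

[BUR 92] BURSHTEIN D., DELLA PIETRA V., KANEVSKY D., NÁDAS A., "Minimum Impurity Partitions", *Annals of Statistics*, vol. 20, 1992, p. 1637–1646.

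[ELO 99] ELOMAA T., ROUSU J., "General and Efficient Multisplitting of Numerical Attributes", *Machine Learning*, vol. 36, 1999, p. 201–244.

[GYÖ 03] GYÖRGY A., LINDER T., CHOU P. A., BETTS B. J., "Do Optimal Entropy-Constrained Quantizers Have a Finite or Infinite Number of Codewords?", *IEEE Transactions on Information Theory*, vol. 49, 2003, p. 3031–3037.

[MÁN 91] LÓPEZ DE MÁNTARAS R., "A Distance-Based Attribute Selection Measure for Decision Tree Induction", *Machine Learning*, vol. 6, 1991, p. 81–92.

[SCH 80] SCHMIDT W. M., *Diophantine Approximation*, Lecture Notes in Mathematics 785, Springer, Berlin, 1980.

[SIM 03] SIMOVICI D. A., JAROSZEWICZ S., "Generalized Entropy and Decision Trees", *Extraction et Gestion des Connaissances (EGC)*, Lyon, 2003.

[STR 17] STROUSE D. J., SCHWAB D. J., "The Deterministic Information Bottleneck", *Neural Computation*, vol. 29, 2017, p. 1611–1630.
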